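\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\pr}{\widehat{\pi}}
\newcommand{\amb}{\widehat{\theta}_{a}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}

\title{A Short Proof of Price Threshold Optimality for Thermostatically Controlled Loads That Slide Along Their Comfort Boundaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\renewcommand{\abstractname}{Summary}
\begin{abstract}
Halder, Geng, Fontes, Kumar and Xie studied the cheapest way to spend a fixed energy budget on a population of air conditioners, given continuous price and ambient temperature forecasts. Their main theorem assumes that a load can slide along its upper comfort boundary in the OFF mode, and along its lower one in the ON mode. It says that the optimal loads switch together at one threshold price, and that their temperatures are given by a two-sided Skorokhod map. Under the same assumptions, we give a short proof based on one integral identity and one elementary lemma on running maxima. It needs no maximum principle, rearrangement or approximation. Two clauses of the published statement are false in general, and we prove corrected forms. If the price equals the threshold on a set of positive measure, ties may have to be split, and some optima need not be synchronized. Also, the Skorokhod map must be applied after multiplication by an integrating factor, since otherwise its output can violate the thermal dynamics.
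\end{abstract}

\section{Introduction}

A building stores heat, so its air conditioner has some freedom in when to run. A load serving entity (LSE) that manages many such thermostatically controlled loads (TCLs) can use this freedom to move its purchases to cheap hours. Halder et al.\ \cite{H} posed the LSE's day-ahead planning as an optimal control problem with binary controls, a total energy budget, and a comfort range for each load. Their main result is \cite[Theorem 2]{H}. It incorporates \cite[Theorem 1]{H}, which solves the problem without comfort ranges. We ask how little is needed to prove these two theorems.

\subsection*{Related Work}

In \cite{H}, Theorem 1 is derived from Pontryagin's maximum principle. Theorem 2 is then argued from the necessary conditions for state constrained problems, a graphical comparison of trajectories for monotone prices, and a rearrangement for general prices. Fontes et al.\ \cite{F} later applied a maximum principle with measure multipliers to a different model, in which sliding is billed at its actual duty cycle. We know of no other proof for the model of \cite{H}.

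The ideas used here are classical. Our integral identity is the usual proof of the Neyman--Pearson lemma \cite{NP} and of the bathtub principle \cite[Theorem 1.14]{LL}. The formula for the two-sided Skorokhod map is due to Kruk et al.\ \cite{K}, who prove it by cutting the path at a sequence of hitting times. Burdzy et al.\ \cite[Theorem 2.6]{B} treat moving barriers by approximation with step functions. Lemma~\ref{lem} below is essentially the Lipschitz case of their results. Its proof splits a supremum at an intermediate time, a device used for continuity estimates in \cite[Lemma 2.1]{K}, and its uniqueness part is the standard comparison argument of \cite[Proposition 2.8]{B}. None of these results is assumed below.

\subsection*{Contributions of This Paper}

Under the sliding convention of \cite{H}, we show that every binary control generates exactly one comfortable temperature trajectory. The comfort ranges therefore exclude no control, and the optimization reduces to the identity \eqref{gap}. The same splitting of a supremum that gives continuity also shows directly that the Skorokhod formula produces this trajectory. All continuous price forecasts are handled at once, and optimality is global.

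The published statement cannot be proved word for word, because it fails in two places. First, its control misses the energy budget in certain cases where the price is flat at the threshold. Theorem~\ref{t1} recovers that control whenever it meets the budget, and gives all optima in every case. Second, its temperature formula can violate the thermal dynamics (Section~\ref{ex}). Theorem~\ref{t2} gives the correct formula, and also proves the published one for the modified dynamics that it describes.

Sections~\ref{model} and~\ref{form} set out the model and the problem. Section~\ref{sol} contains the proofs, Section~\ref{ex} the counterexample, and Section~\ref{end} some closing remarks.

\subsection*{Notation}

For $X\subseteq[0,T]$, we write $|X|$ for its Lebesgue measure and $\one_X$ for its indicator. A set such as $\{t\in[0,T]:\pr(t)<p\}$ is shortened to $\{\pr<p\}$. We put $a\vee b=\max(a,b)$, $a\wedge b=\min(a,b)$ and $[a]^+=a\vee0$. Controls are measurable, and are identified if they agree almost everywhere (a.e.). Trajectories are absolutely continuous, and relations involving their derivatives hold a.e.

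\section{Model}\label{model}

\subsection{Thermal Dynamics and Sliding}

There are $N$ loads on a horizon $[0,T]$. Load $i$ has thermal coefficients $\alpha_i,\beta_i>0$, a comfort range $[L_i,U_i]$ with $L_i<U_i$, and a control $u_i(t)\in\{0,1\}$, where $1$ means ON. A load that is ON draws thermal power $P>0$ and electrical power $P/\eta$, with $\eta>0$. The price forecast is $\pr$ and the ambient temperature forecast is $\amb$. At indoor temperature $\theta$ and in mode $u$, the rate of change of temperature is
\[
f_i(t,\theta,u):=-\alpha_i\big(\theta-\amb(t)\big)-\beta_iPu .
\]

When the comfort range is enforced, \cite[Section 4.2]{H} allows the temperature $\theta_i$ to slide along its ends, as an idealization of fast chattering. The mode counts as OFF at $U_i$ and as ON at $L_i$. Written out, this convention requires that for a.e.\ $t$,
\begin{equation}\label{slide}
\dot\theta_i=f_i(t,\theta_i,u_i)\ \text{ if } L_i<\theta_i<U_i,\qquad
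u_i=0\ \text{ if }\theta_i=U_i,\qquad
u_i=1\ \text{ if }\theta_i=L_i .
\end{equation}

\subsection{Assumptions}

As in \cite{H}, the forecasts are continuous, $\pr>0$, $\amb>\max_iU_i$, and the initial temperatures satisfy $\theta_{i0}\in[L_i,U_i]$.

Theorem 2 of \cite{H} further assumes that chattering along the boundaries is feasible. We take this to mean that the duty cycle $\alpha_i(\amb-\theta)/(\beta_iP)$ needed to hold $\theta=L_i$ or $\theta=U_i$ is at most $1$. Equivalently,
\begin{equation}\label{feas}
\alpha_i\big(\amb(t)-L_i\big)\le\beta_iP\qquad\text{for all } i \text{ and } t .
\end{equation}
This assumption is used only in Theorem~\ref{t2}.

\section{Problem Formulation}\label{form}

The LSE chooses binary controls $u=(u_1,\dots,u_N)$ to minimize
\begin{equation}\label{cost}
J(u):=\frac P\eta\sum_{i=1}^N\int_0^T\pr(t)\,u_i(t)\dd t .
\end{equation}
The constraints are as follows.
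\begin{itemize}
\item[\textbf{C1.}] (Dynamics) $\dot x_i=f_i(t,x_i,u_i)$ and $x_i(0)=\theta_{i0}$. We call $x_i$ the \emph{free temperature}.
\item[\textbf{C2.}] (Budget) $\sum_i\int_0^Tu_i\dd t=Nm$, where $m$ is the prescribed mean ON time per load.
\item[\textbf{C3.}] (Comfort) $L_i\le\theta_i\le U_i$ on $[0,T]$. Here the temperature $\theta_i$ starts at $\theta_{i0}$ and obeys \eqref{slide}, which is \textbf{C1} with sliding allowed.
\end{itemize}
For an energy budget $E$ we have $m=\eta E/(NP)$, which is $\tau/N$ in the notation of \cite{H}. (Equation (5) of \cite{H} has an extra factor $1/N$ relative to its Remark 2. This affects only the value of $m$.) We assume $0<m<T$, since for $m=0$ or $m=T$ only one control meets the budget.

To state the costates of \cite{H}, we append the states $x_{N+1}=t$ and $x_{N+2}=\sum_i\int_0^tu_i\dd s$, and define the Hamiltonian
\[
H:=\Big(\frac P\eta\pr+\lambda_{N+2}\Big)\sum_{i=1}^N u_i+\sum_{i=1}^N\lambda_if_i+\lambda_{N+1}.
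\]
The costates play no part in proving optimality.

\section{Solution of the Optimal Control Problem}\label{sol}

\subsection{Solution without Comfort Ranges}

The first theorem says that the loads should be ON during the cheapest $m$ units of time. Put
\[
\Phi(p):=|\{\pr\le p\}|,\qquad \pi^*:=\min\{p:\Phi(p)\ge m\}.
\]
The minimum exists because $\Phi$ is right-continuous and rises from $0$ to $T$.

\begin{theorem}\label{t1}
Consider the minimization of \eqref{cost} subject to \textbf{C1} and \textbf{C2}.
\begin{enumerate}
\item[(i)] The threshold $\pi^*$ is the only number $p$ satisfying
\begin{equation}\label{thr}
|\{\pr<p\}|\le m\le|\{\pr\le p\}| .
\end{equation}
There is a set $S$ with $|S|=m$ and $\{\pr<\pi^*\}\subseteq S\subseteq\{\pr\le\pi^*\}$.

\item[(ii)] A control satisfying \textbf{C2} is optimal if and only if every $u_i$ equals $1$ a.e.\ on $\{\pr<\pi^*\}$ and $0$ a.e.\ on $\{\pr>\pi^*\}$. In particular, the synchronized control $u_1^*=\dots=u_N^*=\one_S$ is optimal. If $|\{\pr<\pi^*\}|=m$, as happens whenever $|\{\pr=\pi^*\}|=0$, then one may take $S=\{\pr<\pi^*\}$, and $u^*$ is the only optimum.

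\item[(iii)] The states generated by $u^*$ are $x^*_{N+1}(t)=t$, $x_{N+2}^*(t)=N|S\cap[0,t]|$ and
\[
x_i^*(t)=e^{-\alpha_it}\Big(\theta_{i0}+\int_0^te^{\alpha_is}\big(\alpha_i\amb(s)-\beta_iP\one_S(s)\big)\dd s\Big),\qquad i\le N.
\]
The costates, normalized so that $H=0$ along the optimum, are
\[
\lambda_i^*=0\quad(i\le N),\qquad \lambda_{N+1}^*=\frac P\eta N[\pi^*-\pr]^+,\qquad\lambda_{N+2}^*=-\frac P\eta\pi^* .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) We have $\Phi(\pi^*)\ge m$, and $\Phi(p)<m$ for $p<\pi^*$. Letting $p\uparrow\pi^*$ gives \eqref{thr} at $\pi^*$. If $p<q$ both satisfied \eqref{thr}, then $\{p<\pr<q\}$ would be null. But $0<m<T$ would force $\pr$ to take a value at most $p$ and a value at least $q$, so by continuity this set would contain an interval. Finally, take $S=\{\pr<\pi^*\}\cup(\{\pr=\pi^*\}\cap[0,t_0])$. Its measure is continuous in $t_0$, so by \eqref{thr} it equals $m$ for some $t_0$.

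(ii) Let $u$ satisfy \textbf{C2}. Then $\sum_i\int_0^T(u_i-\one_S)\dd t=0$, so we may subtract $\pi^*$ from the price when comparing costs. The factors $\pr-\pi^*$ and $u_i-\one_S$ are both nonpositive on $S$ and both nonnegative off $S$. Hence
\begin{equation}\label{gap}
J(u)-J(u^*)=\frac P\eta\sum_{i=1}^N\int_0^T(\pr-\pi^*)(u_i-\one_S)\dd t
=\frac P\eta\sum_{i=1}^N\int_0^T|\pr-\pi^*|\,|u_i-\one_S|\dd t .
\end{equation}
This is nonnegative, and it vanishes exactly when every $u_i$ equals $\one_S$ a.e.\ on $\{\pr\ne\pi^*\}$. If $|\{\pr<\pi^*\}|=m$, an optimal control spends the whole budget on $\{\pr<\pi^*\}$, and so vanishes a.e.\ elsewhere.

(iii) The states follow by integration. With the stated costates, $H$ equals $\frac P\eta\sum_i|\pr-\pi^*|\,|u_i-\one_S|$, the integrand in \eqref{gap}. So $u^*$ minimizes $H$, with value $0$. The adjoint conditions $\dot\lambda_i=\alpha_i\lambda_i$, $\lambda_i(T)=0$ and $\dot\lambda_{N+2}=0$ clearly hold. The remaining one reduces to $\dot\lambda_{N+1}=-\frac P\eta N\one_S\,\mathrm{d}\pr/\mathrm{d}t$. It makes sense when $\pr$ is absolutely continuous, and then holds because $\mathrm{d}\pr/\mathrm{d}t=0$ a.e.\ on $\{\pr=\pi^*\}$.

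No other costates meet these conditions. The adjoint conditions force $\lambda_i=0$ for $i\le N$. Minimality of $H$ at $u^*$ then makes $-\eta\lambda_{N+2}/P$ a solution of \eqref{thr}, and $H=0$ determines $\lambda_{N+1}$.
\end{proof}

\begin{remark}[\textbf{Ties}]
The control in \cite[Theorem 1]{H} is the indicator of a set $\{\pr<p\}$. Whenever it meets the budget, $p$ satisfies \eqref{thr}. Then $p=\pi^*$, and part (ii) gives the published conclusion, with uniqueness. In the remaining cases the statement has to change. For a constant price, no set $\{\pr<p\}$ has measure $m$. If also $N=2$ and $m=T/2$, the unsynchronized control $u_1\equiv1$, $u_2\equiv0$ is optimal. Non-uniqueness on flat price segments is noted in \cite[Remark 5]{H}. Part (iii) also corrects a misprint in the published expression for $x_{N+2}^*$.
\end{remark}

\subsection{Solution with Sliding Along the Comfort Boundaries}

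We use the formula of \cite{K}, as quoted in \cite[Definition 1]{H}, but let the barriers depend on time.

\begin{definition}[\textbf{Two-sided Skorokhod map}]
For continuous functions $y$ and $\ell<h$ on $[0,T]$, let
\begin{align*}
g(t)&:=\max_{0\le s\le t}\,[\ell(s)-y(s)]^+,\qquad \phi:=y+g,\\
c(t)&:=\max_{0\le s\le t}\Big([\phi(s)-h(s)]^+\wedge\min_{s\le r\le t}\big(\phi(r)-\ell(r)\big)\Big).
\end{align*}
Then $\Psi_{\ell,h}(y):=y+g-c$.
\end{definition}

The next lemma says that $\Psi_{\ell,h}(y)$ moves like $y$, except that it can be pushed up at $\ell$ and down at $h$.

\begin{lemma}\label{lem}
Let $y$ and $\ell<h$ be Lipschitz, with $\ell(0)\le y(0)\le h(0)$. Then $z=\Psi_{\ell,h}(y)$ is the only absolutely continuous function with $z(0)=y(0)$, $\ell\le z\le h$, and
\begin{equation}\label{push}
\dot z\ge\dot y\ \text{ a.e.\ on }\{z<h\},\qquad \dot z\le\dot y\ \text{ a.e.\ on }\{z>\ell\}.
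\end{equation}
\end{lemma}

\begin{proof}
Let $z_1,z_2$ be two such functions. Where $z_1>z_2$, we have $z_1>\ell$ and $z_2<h$, so $\dot z_1\le\dot y\le\dot z_2$. Thus $[z_1-z_2]^+$ is nonincreasing, and hence zero. By symmetry, $z_1=z_2$.

Now let $z=\phi-c$. We have $g(0)=c(0)=0$, so $z(0)=y(0)$. Taking $s=t$ or $r=t$ in the definitions gives
\begin{equation}\label{now}
g\ge\ell-y,\qquad [\phi-h]^+\le c\le\phi-\ell .
\end{equation}
Hence $\ell\le z\le h\wedge\phi$. For $t<t'$, split the maxima defining $g(t')$ and $c(t')$ into $s\le t$ and $s\ge t$. In $c(t')$, the first range contributes exactly $c(t)\wedge\min_{[t,t']}(\phi-\ell)$, and the second at most $\max_{[t,t']}[\phi-h]^+$. Since $g,c\ge0$, we obtain
\begin{equation}\label{split}
\begin{aligned}
g(t)&\le g(t')\le g(t)\vee\max_{[t,t']}(\ell-y),\\
c(t)\wedge\min_{[t,t']}(\phi-\ell)&\le c(t')\le c(t)\vee\max_{[t,t']}(\phi-h).
\end{aligned}
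\end{equation}
By \eqref{now} and \eqref{split}, $g$ is Lipschitz with the constant of $\ell-y$. Likewise, $c$ is Lipschitz with any common constant of $\phi-\ell$ and $\phi-h$.

Fix $t<T$ at which $y$, $g$ and $c$ are differentiable. There $\dot z-\dot y=\dot g-\dot c$ and $\dot g\ge0$. We apply \eqref{split} with $t'$ close to $t$.
\begin{itemize}
\item If $z<h$ at $t$, then $c>\phi-h$ at $t$. So $c(t')\le c(t)$, and $\dot c\le0$.
\item If $z>\ell$ at $t$, then $c<\phi-\ell$ at $t$, and also $g>\ell-y$ because $\phi\ge z$. So $c(t')\ge c(t)$ and $g(t')=g(t)$, which give $\dot c\ge0$ and $\dot g=0$.
\end{itemize}
This proves \eqref{push}.
\end{proof}

We can now prove the main result. The integrating factor $e_i(t):=e^{\alpha_it}$ removes the dependence of the dynamics on the state, at the cost of making the barriers move.

\begin{theorem}\label{t2}
Assume \eqref{feas}, and consider the minimization of \eqref{cost} subject to \textbf{C1}--\textbf{C3}, with the sliding convention \eqref{slide}.
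\begin{enumerate}
\item[(i)] Every binary control $u_i$, with free temperature $x_i$, generates exactly one temperature satisfying \textbf{C3}, namely
\begin{equation}\label{main}
\theta_i=e_i^{-1}\,\Psi_{L_ie_i,\,U_ie_i}(e_ix_i).
\end{equation}

\item[(ii)] The optimal controls are exactly those of Theorem~\ref{t1}, with the same threshold $\pi^*$. In particular, the synchronized control $u_i^*=\one_S$ is optimal, and it is the only optimum if $|\{\pr<\pi^*\}|=m$. Its temperatures are given by \eqref{main} with $x_i=x_i^*$.

\item[(iii)] Suppose instead that sliding is defined by the velocity of the free temperature, so that \eqref{slide} is replaced by $\dot\theta_i\ge\dot x_i$ on $\{\theta_i<U_i\}$ and $\dot\theta_i\le\dot x_i$ on $\{\theta_i>L_i\}$. Then (i) and (ii) hold with \eqref{main} replaced by $\theta_i=\Psi_{L_i,U_i}(x_i)$, the formula published in \cite[Theorem 2]{H}.
\end{enumerate}
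\end{theorem}

\begin{proof}
(i) We drop the index $i$. For a trajectory $\theta$ with values in $[L,U]$, the convention \eqref{slide} is equivalent to
\begin{equation}\label{ineq}
\dot\theta\ge f(t,\theta,u)\ \text{ a.e.\ on }\{\theta<U\},\qquad
\dot\theta\le f(t,\theta,u)\ \text{ a.e.\ on }\{\theta>L\}.
\end{equation}
This is clear where $L<\theta<U$. On the boundaries, $\dot\theta=0$ a.e., so \eqref{ineq} reads $f(t,U,u)\ge0$ at $U$ and $f(t,L,u)\le0$ at $L$. By $\amb>U$ and \eqref{feas}, these say $u=0$ and $u=1$, respectively.

Put $z=e^{\alpha t}\theta$ and $y=e^{\alpha t}x$. The function $y$ is Lipschitz, with $\dot y=e^{\alpha t}(\alpha\amb-\beta Pu)$. Therefore
\[
\dot z-\dot y=e^{\alpha t}\big(\dot\theta-f(t,\theta,u)\big).
\]
So \eqref{ineq} is exactly \eqref{push} for the barriers $\ell=Le^{\alpha t}$ and $h=Ue^{\alpha t}$. Lemma~\ref{lem} gives existence, uniqueness and \eqref{main}.

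(ii) By (i), \textbf{C3} excludes no control. The cost and the budget involve only the controls, so the minimizers are those of Theorem~\ref{t1}.

(iii) Apply Lemma~\ref{lem} with $y=x_i$, $\ell=L_i$ and $h=U_i$, and argue as in (ii).
\end{proof}

\begin{remark}[\textbf{The role of feasibility}]
Assumption \eqref{feas} served only to pass between \eqref{slide} and \eqref{ineq}. If \eqref{ineq} is taken as the definition of sliding, Theorem~\ref{t2} holds without it.
\end{remark}

\section{A Counterexample to the Published Temperature Formula}\label{ex}

Sliding separates the true temperature from the free one, and afterwards the two exchange heat with the outside at different rates. The formula in Theorem~\ref{t2}(iii) ignores this difference. We show that it can violate \textbf{C1} strictly inside the comfort range.

Take one load, with
\[
\alpha=1,\quad\beta P=6,\quad\amb\equiv24,\quad[L,U]=[20,22],\quad\theta_0=22,\quad T=2\ln2,\quad m=\ln2,
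\]
and the price $\pr(t)=2-t$. All assumptions of Section~\ref{model} hold. So does the budget condition (8) of \cite{H}, which here reads $\frac13\le m/T\le\frac23$.

The unique optimal control is OFF until time $\ln2$ and ON afterwards. The free temperature rises as $24-2e^{-t}$ to $23$. It then falls as $x^*=18+5e^{-s}$, where $s=t-\ln2$. The true temperature slides along $U=22$ until time $\ln 2$, and then follows
\[
\theta^*=18+4e^{-s},
\]
reaching $L=20$ at time $T$. This path satisfies \eqref{slide}, so it is the one given by \eqref{main}.

Now let $w=\Psi_{20,22}(x^*)$. Since $x^*>20$ throughout, $g=0$. For $0<s<\ln\frac53$ we have $x^*>21$, so $c=1$, the maximum being attained at time $\ln 2$. On this interval,
\[
w=17+5e^{-s}\in(20,22),\qquad \dot w=17-w<18-w=f(t,w,1).
\]
Thus $w$ cools faster than the air conditioner can at full power. No control generates it, even one with values in $[0,1]$.

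\section{Concluding Remarks}\label{end}

Under the sliding convention of \cite{H}, the planning problem separates into two parts. The price and the budget determine the optimal controls through \eqref{gap}. The thermal parameters and comfort ranges then determine the temperatures through \eqref{main}.

This separation depends on the convention, which counts time at $U_i$ as OFF and time at $L_i$ as ON. If sliding is billed at its actual duty cycle, as in \cite{F}, the comfort ranges do restrict the controls. In Section~\ref{ex}, for instance, $\one_S$ would drive the temperature to $23>U$. We make no claim about that model, or about the minimum switching period treated in \cite[Theorem 3]{H}.

\end{document}
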